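\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Parity}{\mathrm{Par}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\MinCol}{\mathsf{MinCol}}
\newcommand{\StairSc}{\mathsf{StairSc}}
\newcommand{\rst}{\mathsf{reset}}
\newcommand{\lastBump}{\mathsf{lastBump}}
\newcommand{\bc}{\mathsf{bc}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\rank}{\mathsf{rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Playing Pushdown Parity Games in Finite Time:\\ A Direct Proof}
\author{Claude}
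\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fridman and Zimmermann that a pushdown
parity game has the same winner as its finite-duration variant, provided the
threshold score exceeds an explicit exponential bound. The proof applies the
pigeonhole principle to ranks in reachability games. It is self-contained and
uses neither Walukiewicz's reduction to finite parity games nor the
determinacy of parity games.
\end{abstract}

\section{Introduction}

In a parity or Muller game, no finite part of a play decides who wins it.
McNaughton~\cite{McN} proposed to stop such plays nevertheless: both players
collect scores, and the first to reach a fixed threshold wins. He showed that a
large enough threshold preserves the winner of a Muller game on a finite graph,
and Fearnley and Zimmermann~\cite{FeZ} lowered this threshold to three. For
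parity games on finite graphs, one can count the visits to each color since the
last visit to a smaller one, as Bernet, Janin, and Walukiewicz~\cite{BJW} do in
their reduction to safety games.

On pushdown graphs these counters fail, since the winner may have to watch a
bad color for as long as it takes to empty an arbitrarily high stack. Fridman
and Zimmermann~\cite{FrZ} therefore introduced stair-scores, which treat the
part of a play from a push to the matching pop as a single step. Their main
theorem states that the winner is preserved by every threshold greater than
$|Q|\cdot|\Gamma|\cdot 2^{|Q|\cdot n}\cdot n$, where $Q$ is the set of states,
$\Gamma$ the (non-empty) stack alphabet, and $n$ the number of colors.

Their proof passes through a finite parity game. It modifies the reduction of
Walukiewicz~\cite{Wal}, invokes the correctness of that reduction and
positional determinacy~\cite{EJ,Mos}, turns a positional strategy for the
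finite game into a pushdown transducer, and matches the scores in the two games
by an induction with a three-part invariant. Hague, Meyer, Muskalla, and
Zimmermann~\cite{HMMZ} extended the resulting reduction from parity to safety
games to collapsible pushdown systems, taking the result of~\cite{FrZ} as the
base case of an induction on the order. We are not aware of an earlier proof
that avoids Walukiewicz's reduction.

In this work, we prove the theorem directly. Instead of starting from a
strategy that bounds the opponent's scores, we let a player ignore them and
only try to raise one of his \emph{own} scores to the threshold. This is a
reachability objective. If he cannot achieve it, then his opponent wins the
parity game. If he can, then he can do so while a rank decreases from each
stair to the next. The rank depends only on the state, the top stack symbol, a
set of permitted ways to pop that symbol, and the player's own scores. The key
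observation is that \emph{his own scores are the same at all the stairs counted
by one score of the opponent}. So the other three parameters cannot repeat at
these stairs, which keeps the opponent's score below the threshold. Applying
this argument to both players gives both directions of the theorem, even for
all thresholds greater than $|Q|\cdot(|\Gamma|+1)\cdot 2^{|Q|\cdot n}$.

Several ingredients are known. The sets of permitted pops are Walukiewicz's
predictions~\cite{Wal}, and splitting a play at a push and its matching pop is
also the basis of his reduction. Our ranks are ordinary attractor ranks.
Analyzing reachability in terms of a state, a top symbol, and a set of return
states underlies the saturation method~\cite{BEM,Cac}, and related hill-cutting
and summarization arguments for strategies appear in~\cite{NTZ}. That scores
can be updated from information kept at the top of the stack is used
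in~\cite{HMMZ}. What we add is the choice of the reachability objective and the
observation above, which remove the need to simulate one parity game by
another.

Sections~\ref{sec_defs} and~\ref{sec_scores} define the games.
Section~\ref{sec_local} introduces the ranks, and Section~\ref{sec_main} uses
them to prove the theorem.

\section{Preliminaries}
\label{sec_defs}

We mostly use the notation of~\cite{FrZ}. Let $[n]=\{0,\ldots,n-1\}$ and
$\Parity(c)=c \bmod 2$. The letters of a word~$w$ are $w(0),w(1),\ldots$, and
$\last(w)$ is the final one if $w$ is finite and non-empty. The empty word
is~$\epsilon$, and $\sqsubset$ is the strict prefix order.

\subsection{Parity Games}

A game graph $G=(V,V_0,V_1,E,\vin)$ is a directed graph $(V,E)$ without dead
ends, together with a partition $V=V_0\cup V_1$ and an initial vertex~$\vin$. A
play is an infinite path from~$\vin$, in which Player~$i$ picks the successor
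whenever the current vertex is in~$V_i$. A \emph{play prefix} is a non-empty
finite prefix of a play. A strategy for Player~$i$ prescribes a successor for
each play prefix ending in~$V_i$.

A parity game $\G=(G,\col)$ adds a coloring $\col\colon V\to[n]$. A play is won
by Player~$\Parity(c)$, where $c$ is the least color it visits infinitely
often. A player wins a game if he has a strategy such that he wins all plays
consistent with it. At most one player does so. For $u\in V^+$, let
$\MinCol(u)$ be the least color occurring in~$u$.

\subsection{Pushdown Game Graphs}

A pushdown system $(Q,\Gamma,\Delta,\qin)$ has a finite set~$Q$ of states, an
initial state~$\qin$, a finite non-empty stack alphabet~$\Gamma$, and a
set~$\Delta$ of transitions $(q,A,p,\alpha)$ with $q,p\in Q$. Here, either
$A\in\Gamma$ and $\alpha\in\Gamma^*$ has length at most two, or $A$ is the
bottom symbol $\bot\notin\Gamma$ and $\alpha\in\{\bot\}\cup\Gamma\bot$. The
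transition is a pop, a skip, or a push according as $|\alpha|$ is $0$, $1$,
or~$2$. Every pair $(q,A)$ is assumed to have a transition.

The vertices of the induced game graph are the configurations
$(q,A\gamma)\in Q\times\Gamma^*\bot$, with $\vin=(\qin,\bot)$. Each transition
$(q,A,p,\alpha)$ gives edges from $(q,A\gamma)$ to $(p,\alpha\gamma)$, so every
vertex has finitely many successors. A \emph{pushdown game} is a parity game on
such a graph in which the owner and the color of a configuration depend only on
its state. The configuration $(q,A\gamma)$ has \emph{head} $(q,A)$ and
\emph{stack height}~$|\gamma|$. We denote these by $\head$ and $\sh$, and apply
both functions to a play prefix by applying them to its last configuration.

\section{Finite-Time Pushdown Games}
\label{sec_scores}

In this section, we recall the stair-scores of~\cite{FrZ}, which build on the
stairs of L\"oding, Madhusudan, and Serre~\cite{LMS}. Fix a pushdown game~$\G$
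with colors in~$[n]$.

Let $w=w(0)\cdots w(r)$ be a play prefix. If $r>0$, let $l<r$ be the largest
position with $\sh(w(l))\le\sh(w(r))$, and put $\rst(w)=w(0)\cdots w(l)$ and
$\lastBump(w)=w(l+1)\cdots w(r)$. If $r=0$, put $\rst(w)=\epsilon$ and
$\lastBump(w)=w$. We call $\bc(w)=\MinCol(\lastBump(w))$ the \emph{bump color}
of~$w$, and we call the play prefixes $w,\rst(w),\rst(\rst(w)),\ldots,\vin$ the
\emph{stairs} of~$w$.

\begin{definition}[Stair-scores~\cite{FrZ}]
For $c\in[n]$, let $\StairSc_c(\epsilon)=0$ and, for a play prefix~$w$,
\begin{equation}
\label{eq_score}
\StairSc_c(w)=
\begin{cases}
\StairSc_c(\rst(w))   & \text{if } \bc(w)>c,\\
\StairSc_c(\rst(w))+1 & \text{if } \bc(w)=c,\\
0                     & \text{if } \bc(w)<c.
\end{cases}
\end{equation}
The score $\StairSc_c$ belongs to Player~$\Parity(c)$.
\end{definition}

For a threshold $k\ge1$, the \emph{finite-time pushdown game}~$\G_k$ is played
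like~$\G$, but stops at the first play prefix~$w$ at which some score
reaches~$k$. The owner of that score wins. By~\eqref{eq_score}, this can only
be the score of the color~$\bc(w)$, so the winner of the play is unique. The
next lemma shows that every play does stop. It is also the only fact about the
parity condition that we need.

\begin{lemma}
\label{lem_unbounded}
If $c$ is the least color visited infinitely often by a play~$\rho$ of~$\G$,
then $\StairSc_c$ is unbounded on the prefixes of~$\rho$.
\end{lemma}

\begin{proof}
Let $0=j_0<j_1<\cdots$ be the positions of~$\rho$ that are not followed by any
position of smaller stack height. There are infinitely many, since every suffix
of~$\rho$ attains its minimal stack height. The positions strictly between
$j_t$ and $j_{t+1}$ have greater stack height than~$j_{t+1}$, as otherwise a
lowest one among them would be in the list. So the prefixes
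$w_t=\rho(0)\cdots\rho(j_t)$ satisfy $\rst(w_{t+1})=w_t$, and $\rho$ is the
concatenation of their last bumps. Hence, $\bc(w_t)\ge c$ for almost all~$t$,
with equality infinitely often. By~\eqref{eq_score}, $\StairSc_c(w_t)$ tends to
infinity.
\end{proof}

\section{Local Reachability Games}
\label{sec_local}

In this section, we fix a player $i\in\{0,1\}$ and a threshold~$k$, and
disregard the scores of Player~$1-i$. For a play prefix~$w$ of~$\G$, let
\[\own(w)=\bigl(\StairSc_c(w)\bigr)_{c\in[n],\ \Parity(c)=i}\]
be the vector of Player~$i$'s scores. We call $w$ a \emph{goal} if some entry
of $\own(w)$ is at least~$k$.

A play prefix~$wu$ is \emph{above}~$w$ if no configuration of~$u$ has stack
height less than~$\sh(w)$. This includes the case $u=\epsilon$. It is an
\emph{exit} of~$w$ if the last configuration of~$u$, and no earlier one, has
stack height less than~$\sh(w)$. The \emph{outcome} of this exit is the pair
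$(p,\MinCol(u))$, where $p$ is the state of~$\last(u)$. Note that if $x\ne w$
is above~$w$, then so is $\rst(x)$, because the last position of~$w$ is a
candidate for~$l$ in the definition of~$\rst(x)$.

\begin{definition}[Local games and ranks]
Let $w$ be a play prefix and $R\subseteq Q\times[n]$. In the local game
$(w,R)$, the players extend~$w$ by moving as in~$\G$, until the current play
prefix is a goal above~$w$ or an exit of~$w$. Player~$i$ wins if and only if
the game ends in a goal above~$w$ or in an exit with outcome in~$R$. We write
$\rank(w,R)$ for the least $m\in\nats$ such that he can force a win within
$m$~moves, and $\rank(w,R)=\infty$ if there is no such~$m$.
\end{definition}

Every play prefix is above~$\vin$. So in the local game $(\vin,\emptyset)$,
Player~$i$ simply has to reach a goal.

\begin{lemma}
\label{lem_infinite}
If $\rank(\vin,\emptyset)=\infty$, then Player~$1-i$ wins~$\G$.
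\end{lemma}

\begin{proof}
Call a play prefix safe if Player~$i$ cannot force a goal from it within a
bounded number of moves. Then $\vin$ is safe, and no goal is. From a safe
prefix, all moves lead to safe prefixes if it is Player~$i$'s turn. If it is
Player~$1-i$'s turn, at least one move does, since there are only finitely
many. Thus, Player~$1-i$ can avoid goals forever. All scores of Player~$i$ are
bounded on the resulting plays, so Player~$1-i$ wins them by
Lemma~\ref{lem_unbounded}.
\end{proof}

To deal with finite ranks, we need two properties. First, a rank depends on
little of the history.

\begin{lemma}
\label{lem_local}
The value $\rank(w,R)$ is determined by $\head(w)$, $\own(w)$, and~$R$.
\end{lemma}

\begin{proof}
No move of the local game reads the stack below the top symbol of~$\last(w)$.
So $\head(w)$ determines which sequences of transitions can be played up to an
exit. Such a sequence determines the owners and colors of the configurations it
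visits and their stack heights relative to~$\sh(w)$. In particular, it
determines whether it produces an exit, and with which outcome. Finally, if
$x\ne w$ is above~$w$, then $\rst(x)$ is above~$w$ too. So, by induction
using~\eqref{eq_score}, $\own(x)$ is determined by $\own(w)$ and the
transitions leading from $w$ to~$x$. Hence, so is whether $x$ is a goal.
\end{proof}

Second, Player~$i$ can make the rank decrease from each stair to the next.

\begin{lemma}
\label{lem_descent}
If $\rank(w,R)<\infty$, then Player~$i$ has a winning strategy for $(w,R)$ with
the following property. In every play consistent with it, the prefixes~$x$
above~$w$ can be labeled by sets $R_x\subseteq Q\times[n]$ such that $R_w=R$
and
\begin{equation}
\label{eq_descent}
\rank(x,R_x)<\rank(\rst(x),R_{\rst(x)})\qquad\text{whenever } x\ne w.
\end{equation}
\end{lemma}

\begin{proof}
By induction on $m=\rank(w,R)$. If $m=0$, then $w$ is a goal and there is
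nothing to show. So let $m>0$, and let $\sigma$ be a strategy that wins $(w,R)$
within $m$~moves.

For a play prefix~$y$ with $\rst(y)=w$ and $\sh(y)=\sh(w)$, put
\[R/y=\{(p,c)\in Q\times[n] \mid (p,\min\{\bc(y),c\})\in R\}.\]
Once a play of $(w,R)$ has reached such a~$y$, the rest of the game is exactly
the local game $(y,R/y)$. Therefore,
\begin{equation}
\label{eq_rest}
\rank(y,R/y)<m\quad\text{if $y$ occurs in a play of $(w,R)$ consistent with
$\sigma$.}
\end{equation}
Player~$i$ follows~$\sigma$ for the first move, if that move is his. Let $x$ be
the play prefix after the first move.

If the move is a \emph{pop}, then $x$ is an exit of~$w$. Its outcome is in~$R$,
since $\sigma$ is winning.

If it is a \emph{skip}, then $\rst(x)=w$, and $\rank(x,R/x)<m$
by~\eqref{eq_rest}. Player~$i$ continues with the strategy and the labels that
the induction hypothesis provides for $(x,R/x)$.

If it is a \emph{push}, say from $(q,A\gamma)$ to $(q',BC\gamma)$, then again
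$\rst(x)=w$. Every exit~$y$ of~$x$ with outcome $(p,c)$ satisfies
\[\last(y)=(p,C\gamma),\qquad \rst(y)=w,\qquad
\bc(y)=\min\{\col(\last(x)),c\}.\]
So the outcome determines $\head(y)$, $\own(y)$, and $R/y$. By
Lemma~\ref{lem_local}, it determines $\rank(y,R/y)$. Let $S$ be the set of
outcomes for which this rank is less than~$m$. When played from~$x$, the
strategy~$\sigma$ reaches a goal above~$x$ or an exit of~$x$ within
$m-1$~moves, since $w$ cannot be exited before~$x$ is. The outcome of such an
exit is in~$S$ by~\eqref{eq_rest}. Hence, $\rank(x,S)<m$, and Player~$i$
continues with the strategy and the labels that the induction hypothesis
provides for $(x,S)$. If this leads to a goal above~$x$, he has won. Otherwise,
it leads to an exit~$y$ of~$x$ with outcome in~$S$, i.e., with
$\rank(y,R/y)<m$. He then finishes with the strategy and the labels provided
for $(y,R/y)$.

In the last two cases, \eqref{eq_descent} holds for~$x$, and for~$y$ if it
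occurs, because their reset is~$w$ and their ranks are less than~$m$. For all
later prefixes, it holds by the induction hypothesis.
\end{proof}

\section{Main Theorem}
\label{sec_main}

In this section, we prove that $\G$ and $\G_k$ have the same winner for large
enough~$k$. Let
\[k_\G=|Q|\cdot|\Gamma|\cdot2^{|Q|\cdot n}\cdot n
\qquad\text{and}\qquad
N_\G=|Q|\cdot(|\Gamma|+1)\cdot2^{|Q|\cdot n}.\]
The first number is the bound of Fridman and Zimmermann.\footnote{This bound
needs our standing assumption $\Gamma\ne\emptyset$, which is implicit
in~\cite{FrZ}. Otherwise $k_\G=0$, and $\G_1$ is decided by the color of the
initial state alone. The proof for $N_\G$ does not use the assumption.} The
second is the number of pairs consisting of a head and a subset of
$Q\times[n]$.

\begin{theorem}
\label{thm_main}
Let $\G$ be a pushdown game and $i\in\{0,1\}$. For every $k>k_\G$, Player~$i$
wins~$\G$ if and only if he wins~$\G_k$. The same holds for every $k>N_\G$.
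\end{theorem}

It remains to show that decreasing ranks keep the opponent's scores small.

\begin{lemma}
\label{lem_finite}
If $k>N_\G$ and $\rank(\vin,\emptyset)<\infty$, then Player~$i$ wins~$\G_k$.
\end{lemma}

\begin{proof}
Let Player~$i$ use the strategy of Lemma~\ref{lem_descent} for
$(\vin,\emptyset)$, and consider a play consistent with it, together with its
labels. This play ends in a goal. So it suffices to show
$\StairSc_c(x)\le N_\G$ for each of its prefixes~$x$ and each color~$c$ with
$\Parity(c)=1-i$.

Let $t=\StairSc_c(x)>0$. Unfolding~\eqref{eq_score} yields stairs
$x_1\sqsubset\cdots\sqsubset x_t$ of~$x$ with bump color~$c$ such that no stair
of~$x$ between $x_1$ and $x_t$ has a smaller bump color. Again
by~\eqref{eq_score}, the score of a color $d>c$ is zero at every~$x_j$, and the
score of a color $d<c$ is constant along the stairs from $x_1$ to~$x_t$. Since
$c$ is not a color of Player~$i$, we obtain
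\[\own(x_1)=\cdots=\own(x_t).\]
On the other hand, \eqref{eq_descent} gives
\[\rank(x_1,R_{x_1})>\cdots>\rank(x_t,R_{x_t}).\]
By Lemma~\ref{lem_local}, the pairs $(\head(x_j),R_{x_j})$ are therefore
pairwise distinct. Hence, $t\le N_\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $k>N_\G$. Lemmas~\ref{lem_infinite} and~\ref{lem_finite} show, for both
values of~$i$:
\[\text{if Player~$1-i$ does not win $\G$, then Player~$i$ wins $\G_k$.}\]
If Player~$i$ wins~$\G$, then his opponent does not, so Player~$i$ wins~$\G_k$.
If Player~$i$ does not win~$\G$, then his opponent wins~$\G_k$, so Player~$i$
does not.

Now let $k>k_\G$. If $n\ge2$, then $|\Gamma|+1\le|\Gamma|\cdot n$, so $k>N_\G$
and we are done. If $n=1$, then $0$ is the only color and Player~$0$ wins every
play of both games.
\end{proof}

\section{Conclusion}

We have derived the equivalence of a pushdown parity game and its finite-time
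variant, for all thresholds above $k_\G$ or~$N_\G$, from an induction on
reachability ranks and the pigeonhole principle. Determinacy of pushdown parity
games is a consequence of the proof: for $k>N_\G$, if Player~$1-i$ does not
win~$\G$, then Player~$i$ wins~$\G_k$ and hence~$\G$.

The longer proof in~\cite{FrZ} gives something beyond the statement of the
theorem, namely one pushdown transducer that wins both~$\G$ and all~$\G_k$ with
$k>k_\G$. Our strategy for~$\G_k$ may depend on~$k$. We leave open whether
ranks for a player's own scores also give a direct proof of the reduction for
collapsible pushdown systems in~\cite{HMMZ}.

\end{document}
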